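# LIMITS OF THE DOUBLE-CUT CRITERION FOR NODE-CAPACITATED ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study node-capacitated multicommodity flows in undirected graphs, where a path consumes capacity only at its internal nodes. Frank, Shepherd, Tandon and Végh proved that in a ring such a flow exists as soon as the distance inequality holds for all double-cuts, that is, for node-weights 0, 1 and 2. For every finite set of permitted weights, we determine, up to an absolute constant, the worst factor by which such a test can overestimate the routable demand in a graph on $n$ nodes. The factor is $\Theta(\log n)$ for double-cuts, $\Theta(\log n/\log k)$ for the weights $0,1,\dots,k$ with $2\le k\le n$, and $\Theta(\log n/\log\log n)$ when any two positive values may be used.

One family of networks gives the lower bound for all weight sets at once. Each is a ring with non-crossing chords, every chord being subdivided once. It is series-parallel, has maximum degree three, and stays planar when the demand edges are added. In particular, the flow-cut gap of series-parallel graphs in this model is $\Theta(\log n)$. The subdivisions are essential: for outerplanar graphs we prove that the gap is at most 23.

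## 1 Introduction

A **network** consists of a connected undirected **supply** graph $G=(V,E)$ on $n\ge2$ nodes, a **demand** graph $H=(V,F)$, and a capacity function $c:V\to\mathbf R_+$. For a path $P$, let $I(P)$ be the set of its nodes other than its two ends. A demand function $h:F\to\mathbf R_+$ is **routable** if non-negative values can be assigned to the paths of $G$ so that

- the paths joining the ends of $f$ have total value at least $h(f)$, for each $f\in F$;
- the paths $P$ with $v\in I(P)$ have total value at most $c(v)$, for each $v\in V$.

Thus $c$ is a **through-capacity**: it limits the traffic which a node relays, and not the traffic which it sends or receives. This is the model of Frank, Shepherd, Tandon and Végh [7], and it is the fractional form of the internally node-disjoint paths problem.

For a weight function $y:V\to\mathbf R_+$, let $s(f,y)$ be the least value of $\sum_{v\in I(P)}y(v)$ over the paths $P$ joining the ends of $f$. The **distance inequality** of $y$ is

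$$\sum_{f\in F}h(f)s(f,y)\le\sum_{v\in V}c(v)y(v).\tag{1}$$

By linear programming duality, these inequalities characterize routability. The main theorem of [7] says that in a ring only the weights 0, 1, 2 are needed. (The integer problem for rings was later solved in [6].)

One may hope that a short list of weights remains sufficient up to a constant factor, at least in graphs close to rings. We show that this fails, and we find the order of the loss for every list. The worst case already occurs for a ring with additional stations, each attached to two ring nodes and able to relay only a little traffic.

We write $y(X):=\sum_{v\in X}y(v)$ and $\eta_n:=1+1/2+\dots+1/n$.

## 2 The separation criterion and earlier results

A set $S\subseteq V$ **separates** a demand edge $f$ if every path joining the ends of $f$ has an internal node in $S$. The **separation criterion** requires that, for every $S$, the demands separated by $S$ total at most $c(S)$.

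The **gap** of a necessary condition on a class of networks is the least $\alpha$ such that $h/\alpha$ is routable whenever $h$ satisfies the condition. The gap of the separation criterion is the **flow-cut gap**.

For edge-capacities the analogous gap is logarithmic on expanders [10], but small on graphs of simple structure. It is 1 when $G$ is planar with all terminals on one face [11], and also when $G+H$ is planar [13]. It is at most 2 for series-parallel graphs [3], and a recent preprint bounds it for every fixed treewidth [12].

The approximate theorems for node-capacities use a model in which a path is charged at its ends as well. There the gap is $O(\log n)$ in general [5] and $O(\sqrt{\log n})$ for series-parallel graphs [1]. Lee, Mendel and Moharrami [9] proved a constant bound for planar graphs with all terminals on one face, and gave an outerplanar example with gap $7/5$. Krauthgamer, Lee and Rika [8] extended the constant bound to any fixed number of faces.

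Our example shows that the treatment of end-nodes changes the order of magnitude, since the bound of [1] is false for through-capacities. We know of no earlier unbounded gap for undirected planar graphs in either model.

## 3 The W-criterion and the main result

We use the following consequence of Farkas' lemma, which is Theorem 3.2 of [7].

**THEOREM 3.1** *A demand function is routable if and only if (1) holds for every $y:V\to\mathbf R_+$.*

Let $W=\{w_1<\dots<w_q\}$ be a non-empty set of positive numbers. The **$W$-criterion** requires (1) for all $y:V\to W\cup\{0\}$. The double-cut criterion of [7] is the case $W=\{1,2\}$. Every $W$-criterion implies the separation criterion, as is seen by putting weight $w_1$ on the nodes of $S$.

For $1\le i\le j\le q$ and real $t\ge1$, define

$$\sigma_{ij}:=\sum_{l=i}^{j-1}\Big(\frac{w_{l+1}}{w_l}-1\Big),\qquad \gamma_W(t):=\min_{i\le j}\ \frac{t+\sigma_{ij}}{1+\ln(w_j/w_i)}.\tag{2}$$

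So $\gamma_W(t)$ is small when $W$ contains a run of weights which covers a wide range without large jumps. The choice $i=j$ gives $\gamma_W(t)\le t$. Also, $\gamma_W(t)$ is non-decreasing in $t$, and $\gamma_W(4t)\le4\gamma_W(t)$.

Our main result has two halves.

**THEOREM 3.2** (A) *For every integer $r\ge1$ there is a network on $5\cdot2^r-4$ nodes with positive integer capacities and the following properties. The graph $G$ is series-parallel of maximum degree at most three, and arises from a ring by adding non-crossing chords and subdividing each once. The graph $G+H$ is planar. No constant demand function greater than 6 is routable, but for every $W$ the constant demand function $\gamma_W(r)$ satisfies the $W$-criterion.*

(B) *In any network on $n$ nodes, if $h$ satisfies the $W$-criterion, then $h/(5\gamma_W(\eta_n))$ is routable. If $h$ satisfies the separation criterion, then $h/(2\eta_n)$ is routable.*

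**Corollary 3.3** *Let $n\ge6$. On networks with at most $n$ nodes, the gap of the $W$-criterion lies between $\gamma_W(\eta_n)/24$ and $5\gamma_W(\eta_n)$. Furthermore, the gap is*

(a) *$\Theta(\log n)$ for the separation criterion and for the double-cut criterion;*

(b) *$\Theta(\log n/\log k)$ for $W=\{1,\dots,k\}$, where $2\le k\le n$;*

(c) *$\Theta(L/\log L)$, with $L=\eta_n/q$, if (1) is required for all $y$ taking at most $q$ distinct positive values, where $2\le q\le\eta_n/2$.*

*All these statements remain true if $G$ must be series-parallel and $G+H$ planar.*

**Proof.** Take the largest $r$ with $5\cdot2^r-4\le n$. Then $\eta_n\le1+\ln(10\cdot2^r)\le4r$, so $\gamma_W(r)\ge\gamma_W(\eta_n)/4$. Theorem 3.2 now gives the first statement.

For $W=\{1,\dots,k\}$ we have $\sigma_{1k}\le1+\ln k$, and hence

$$\frac{\eta_n}{1+\ln k}\le\gamma_W(\eta_n)\le1+\frac{\eta_n}{1+\ln k}.$$

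Together with the last sentence of Theorem 3.2, this gives (a) and (b).

For (c), the set $W=\{1,L,\dots,L^{q-1}\}$ has $\gamma_W(\eta_n)\le4L/\ln L$. Conversely, let $|W|\le q$, let $i\le j$, and put $z:=\ln(w_j/w_i)/q$. Pad the ratios occurring in $\sigma_{ij}$ with ones until there are $q$ of them. The inequality of arithmetic and geometric means gives $\sigma_{ij}\ge q(e^z-1)$. Since $e^z/(1+z)$ increases for $z\ge0$,

$$\frac{\eta_n+\sigma_{ij}}{1+qz}\ge\frac{L+e^z-1}{1+z}\ge\frac{\max(L,e^z)}{1+z}\ge\frac{L}{1+\ln L}.$$

The network in (A) does not depend on $W$. Therefore the constant demand $L/(4+4\ln L)$ satisfies all these $W$-criteria simultaneously. •

## 4 The proof

We first build the network and bound its routable demand (Claim 4.1). Next we construct a potential function adapted to $W$ (Lemma 4.2) and use it to verify the $W$-criterion (Lemma 4.3). For (B), a random family of node sets (Lemma 4.4) converts an arbitrary weight function into a mixture of permitted ones (Lemma 4.5).

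The graph is assembled from **blocks**, each having a left and a right **pole**. A block of level 0 is a single node, called a **link**, which serves as both poles. A block $B$ of level $i\ge1$ consists of two disjoint blocks $B',B''$ of level $i-1$ and four new nodes $a_B,m_B,b_B,t_B$. We join

- $a_B$ to the left pole of $B'$, and $b_B$ to the right pole of $B''$;
- $m_B$ to the right pole of $B'$ and to the left pole of $B''$;
- $t_B$ to $a_B$ and to $b_B$.

The left and right poles of $B$ are $a_B$ and $b_B$. We call $t_B$ a **station** and $a_B,m_B,b_B$ **junctions**. The block contributes one new demand edge, $f_B:=t_Bm_B$.

Let $G$ be a block of level $r$. It has $2^r$ links, $5\cdot2^r-4$ nodes, and maximum degree at most three. It is series-parallel by construction. Its links and junctions form a path, the **spine**, which the station of level $r$ closes into a ring. Draw the spine on a line, with the paths $a_Bt_Bb_B$ as non-crossing arches above it. The face immediately below $t_B$ has $m_B$ on its boundary, so $G+H$ is planar.

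Give capacity $2r$ to each link, 1 to each station, and $r2^r$ to each junction.

The idea is easiest to see if stations relay nothing. To separate $f_B$ by links, one then needs a link from each of $B'$ and $B''$. A set of $p\ge1$ links does this for only $p-1$ blocks, since a binary tree with $p$ leaves has $p-1$ branching points. Yet unit demands place an average load of at least $r/2$ on the links. The effect resembles the familiar logarithmic loss in approximating a path by random ultrametrics.

**Claim 4.1** *If a constant demand function $h$ is routable, then $h\le6$.*

**Proof.** Let $y$ be 1 on the links, $2^i$ on the stations of level $i$, and 0 on the junctions. Each arch weighs as much as the part of the spine below it.

Let $B$ have level $i$. A path from $t_B$ to $m_B$ first steps to $a_B$ or $b_B$. Replace every arch on the rest of the path by the corresponding part of the spine. We obtain a walk of the same weight on the spine, and this walk visits all the links of $B'$ or all those of $B''$. Hence $s(f_B,y)\ge2^{i-1}$.

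There are $2^{r-i}$ blocks of level $i$, so (1) yields $h\,r2^{r-1}\le2r2^r+r2^r$. •

Fix $W$ and write $\gamma:=\gamma_W(r)$. For $0<x\le w_q$, let $u(x)$ be the least element of $W$ which is at least $x$, and put

$$\varphi(x):=\frac1x-\frac{u(x)}{\gamma x^2},\qquad \psi(x):=\max_{x\le z\le w_q}\int_x^z\varphi(\tau)\,d\tau,\qquad \Psi(x):=x\,(2+\psi(x)).$$

Let $\Psi(0):=0$. Both $\psi$ and $\Psi$ are non-negative.

**Lemma 4.2** (i) *If $0\le x\le x'\le w_q$, then $\Psi(x')-\Psi(x)\ge x'-x$.*

(ii) *If $x_1,x_2\ge0$ and $0<x=x_1+x_2\le w_q$, then*

$$\Psi(x_1)+\Psi(x_2)-\Psi(x)\ge\min(x_1,x_2)-u(x)/\gamma.$$

(iii) *$\Psi(w)\le2rw/\gamma$ for every $w\in W$.*

**Proof.** (i) We may assume $x>0$. From $\varphi(\tau)\le1/\tau$ and $\psi\ge0$ we get $\psi(x)\le\psi(x')+\ln(x'/x)$. Thus

$$\Psi(x')-\Psi(x)\ge2(x'-x)-x\ln(x'/x)\ge x'-x.$$

(ii) We may assume $x_1,x_2>0$. By the definition of $\psi$ and the monotonicity of $u$, for $l=1,2$ we have

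$$\psi(x_l)-\psi(x)\ge\int_{x_l}^x\varphi(\tau)\,d\tau\ge\ln\frac{x}{x_l}-\frac{u(x)}{\gamma}\Big(\frac1{x_l}-\frac1x\Big).$$

Multiply by $x_l$, add the two inequalities, and use $\ln(x/x_l)\ge1-x_l/x$. The left-hand side of (ii) is then at least $2x_1x_2/x-u(x)/\gamma$. Finally, $2x_1x_2/x\ge\min(x_1,x_2)$.

(iii) On $(w_l,w_{l+1}]$ the sign of $\varphi(\tau)$ is that of $\tau-w_{l+1}/\gamma$, so it can change only from negative to positive. Hence the maximum defining $\psi(w_i)$ is attained at some $z=w_j$ with $j\ge i$. By (2),

$$\psi(w_i)=\ln(w_j/w_i)-\sigma_{ij}/\gamma\le r/\gamma-1.$$

As $\gamma\le r$, we get $2+\psi(w_i)\le2r/\gamma$. •

**Lemma 4.3** *The constant demand function $\gamma$ satisfies the $W$-criterion.*

**Proof.** Let $y:V\to W\cup\{0\}$. The total demand is less than the capacity of a junction. Changing the weight of a junction to zero therefore lowers the right-hand side of (1) at least as much as the left-hand side. So we may assume that $y$ vanishes on the junctions.

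Define $\ell(B):=y(v)$ if $B$ is a link $v$, and otherwise

$$\ell(B):=\min\{y(t_B),\ \ell(B')+\ell(B'')\}.$$

Then $\ell(B)\le w_q$, and the poles of $B$ are joined inside $B$ by a path of total weight $\ell(B)$. Consequently, for blocks of positive level,

$$s(f_B,y)\le\min\{\ell(B'),\ell(B'')\}.\tag{3}$$

Choose $0\le x_1\le\ell(B')$ and $0\le x_2\le\ell(B'')$ with $x_1+x_2=\ell(B)$. If $\ell(B)>0$, then $y(t_B)\in W$, so $u(\ell(B))\le y(t_B)$. Lemma 4.2(ii) gives

$$\Psi(x_1)+\Psi(x_2)-\Psi(\ell(B))\ge\min(x_1,x_2)-y(t_B)/\gamma,$$

and this is trivially true if $\ell(B)=0$. By Lemma 4.2(i), the inequality persists when $x_1,x_2$ are raised to $\ell(B'),\ell(B'')$. Combining this with (3), we obtain

$$s(f_B,y)\le\Psi(\ell(B'))+\Psi(\ell(B''))-\Psi(\ell(B))+y(t_B)/\gamma.$$

Sum over all blocks of positive level. The potentials telescope, and Lemma 4.2(iii) yields

$$\gamma\sum_Bs(f_B,y)\le2r\sum_{v\text{ link}}y(v)+\sum_By(t_B)=\sum_{v\in V}c(v)y(v).\quad\bullet$$

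This proves (A). For (B), let $G$ be any supply graph and fix $y:V\to\mathbf R_+$. The next lemma is a node-weighted form of the random partition of Calinescu, Karloff and Rabani [2]. Summing its cost over all scales is an idea of Fakcharoenphol, Rao and Talwar [4].

**Lemma 4.4** *There is a random family of sets $S_R\subseteq V$ $(R>0)$ with the following properties.*

(i) *If $y(v)>R$, then $v\in S_R$.*

(ii) *Any two nodes in one component of $G-S_R$ are joined in $G$ by a walk of total weight at most $2R$, ends included.*

(iii) *$\int_0^\infty\Pr[v\in S_R]\,dR\le\eta_n\,y(v)$ for every $v\in V$.*

**Proof.** Let $d(z,v)$ be the least weight of a path from $z$ to $v$, ends included, so that $d(v,v)=y(v)$. Say that $z$ **reaches** $v$ if $d(z,v)-y(v)\le R$, and that it **covers** $v$ if $d(z,v)\le R$. Every node reaches itself. Choose one uniformly random ordering of $V$, and put $v$ into $S_R$ if the first node reaching $v$ does not cover it. Property (i) is immediate.

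A node which covers $v$ reaches all neighbours of $v$. Hence two adjacent nodes outside $S_R$ have the same first reaching node. Each component of $G-S_R$ is therefore covered by a single node, which gives (ii).

For (iii), list the nodes as $z_1,\dots,z_n$ by non-decreasing $d(z_l,v)$. The values of $R$ at which $z_l$ reaches $v$ without covering it form an interval of length $y(v)$. At such a value $z_1,\dots,z_{l-1}$ also reach $v$, so $z_l$ is the first reaching node with probability at most $1/l$. Summing over $l$ gives (iii). •

Choose $i\le j$ attaining the minimum in $\gamma_W(\eta_n)$. Scaling $W$ changes neither the criterion nor (2), so assume $w_i=1$. For $v\in S_R$, let $y_R(v)$ be the least of $w_i,\dots,w_j$ which is at least $y(v)/R$, or $w_j$ if there is none. Outside $S_R$, let $y_R:=0$.

**Lemma 4.5** *For every $v\in V$ and $f\in F$,*

$$\mathbf E\int_0^\infty y_R(v)\,dR\le(\eta_n+\sigma_{ij})\,y(v),\qquad \int_0^\infty s(f,y_R)\,dR\ge\frac{1+\ln w_j}{5}\,s(f,y).\tag{4}$$

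*Moreover, $S_R$ separates $f$ whenever $R<s(f,y)/2$.*

**Proof.** By Lemma 4.4(i) and (iii), the range $R\ge y(v)$ contributes at most $(\eta_n-1)y(v)$ to the first expression. For $i\le l<j$, the range $y(v)/w_{l+1}\le R<y(v)/w_l$ contributes $(w_{l+1}/w_l-1)y(v)$. The range $R<y(v)/w_j$ contributes $y(v)$. This proves the first inequality.

Write $s:=s(f,y)$ and let $R<s/2$. Let $P$ join the ends of $f$, and put $X:=I(P)\cap S_R$. The other internal nodes of $P$ form at most $|X|+1$ segments. By Lemma 4.4(ii), each segment can be replaced by a walk of weight at most $2R$. The resulting walk contains a path joining the ends of $f$, and so

$$s\le y(X)+2R(|X|+1).$$

As $s>2R$, the set $X$ is non-empty, which proves the last assertion.

If $y(v)>Rw_j$ for some $v\in X$, then $y_R(X)\ge w_j$. Otherwise $y(X)\le R\,y_R(X)$ and $1\le|X|\le y_R(X)$, whence $s\le5R\,y_R(X)$. It follows that

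$$s(f,y_R)\ge\min\{w_j,\ s/(5R)\}.$$

The integral of the right-hand side over $0<R\le s/5$ is $(1+\ln w_j)s/5$. •

Suppose now that $h$ satisfies the $W$-criterion. Apply (1) to $y_R$, integrate over $R$, and take expectations. By (4),

$$\sum_fh(f)s(f,y)\le5\gamma_W(\eta_n)\sum_vc(v)y(v).$$

If only the separation criterion is assumed, apply it to $S_R$ and integrate in the same way. The last assertion of Lemma 4.5 and Lemma 4.4(iii) give this inequality with the factor $2\eta_n$. Since $y$ was arbitrary, Theorem 3.1 yields (B). • •

## 5 Routing in outerplanar graphs

The graphs of Theorem 3.2(A) are subdivisions of outerplanar graphs. We now show that no such example can itself be outerplanar. This is the through-capacity counterpart of the outerplanar case of [9]. As there, the difficulty is to make many cuts share a node of high degree, but our proof uses no embedding into trees.

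**THEOREM 5.1** *If $G$ is outerplanar and $h$ satisfies the separation criterion, then $h/23$ is routable.*

We need a lemma for a single face.

**Lemma 5.2** *Let $y$ be a positive function on a finite set $Q$. There are numbers $\nu(p,v)=\nu(v,p)\ge0$, for distinct $p,v\in Q$, such that $\sum_p\nu(p,v)\le20y(v)$ for every $v$, and*

$$\sum_{p\in A,\ v\in A'}\nu(p,v)\ge\min\{y(A),y(A')\}$$

*whenever $A,A'\subseteq Q$ are disjoint and $|Q-(A\cup A')|\le4$.*

**Proof.** Order $Q$ by non-increasing weight, and let $Q_l$ arise by deleting the first $l$ elements. Let $\nu(p,v)$ be the sum of $(6-l)y(p)y(v)/y(Q_l)$ over those $l\in\{0,\dots,4\}$ for which $p,v\in Q_l$. The first property follows from $6+5+4+3+2=20$.

For the second, assume that $A,A'$ are non-empty, and put $M:=\max\{y(A),y(A')\}$. Let the first element of $A\cup A'$ have position $l+1$. Then $l\le4$, and $Q_l$ consists of $A\cup A'$ and at most $4-l$ further elements, each of weight at most $M$. Thus $y(Q_l)\le(6-l)M$, and the terms with this $l$ already sum to at least $y(A)y(A')/M$. •

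**Proof of Theorem 5.1.** Draw the nodes on a circle, with the edges as non-crossing straight segments. Between each two consecutive nodes insert a new node of capacity zero, adjacent to both. This affects neither routability nor the separation criterion. So we may assume that $G$ is a ring with non-crossing chords.

Let $y>0$. We shall give multipliers $\mu(S)\ge0$ to the sets $S\subseteq V$ so that

$$\sum_{S\ni v}\mu(S)\le23y(v)\quad(v\in V),\qquad \sum_{S\text{ separates }f}\mu(S)\ge s(f,y)\quad(f\in F).\tag{5}$$

The separation criterion then gives $\sum_fh(f)s(f,y)\le\sum_S\mu(S)c(S)\le23\sum_vc(v)y(v)$. This extends to $y\ge0$ by continuity, and Theorem 3.1 applies.

The bounded faces form a tree, two faces being adjacent if they share a chord. Root this tree at a face containing a ring edge, and call that edge the **base** of the root. The base of any other face is the chord it shares with its parent. The nodes of a face which are not on its base are **free** in it.

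The faces containing a given node form a path in the tree, so the node is free in at most one of them. Each chord has an end which is free in the face on its root side. Choose such an end as the **owner** of the chord. Every node owns at most two chords.

Apply Lemma 5.2 to the node set of each bounded face $Q$, obtaining $\nu_Q$. For distinct nodes $p,v$, let $m(p,v)$ be the sum of the following two terms, where they apply:

- $\nu_Q(p,v)$, if $v$ is free in $Q$ and $p$ is on the base of $Q$;
- $\min\{y(p),y(v)\}$, if $pv$ is a chord owned by $v$.

We use two kinds of sets, adding the multipliers when a set occurs repeatedly. First, each pair $\{p,v\}$ of free nodes of a face $Q$ receives the multiplier $\nu_Q(p,v)$.

Second, for each node $p$, list the other nodes $v$ in ring order starting after $p$, and assign to them consecutive half-open real intervals of lengths $m(p,v)$. For $0\le\theta<y(p)$, let $S(p,\theta)$ consist of $p$ and all $v$ whose interval contains a number congruent to $\theta$ modulo $y(p)$. A set $S$ receives the measure of $\{\theta:S(p,\theta)=S\}$.

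The sets $S(v,\theta)$ contribute $y(v)$ to the first sum in (5). The face in which $v$ is free accounts for at most $20y(v)$, and the chords owned by $v$ for at most $2y(v)$. This proves the first inequality.

For the second, we may assume that the ends of $f$ are non-adjacent. Deleting them divides the ring into two arcs $X,X'$. A pair of nodes **crosses** $f$ if it has one node in each arc. A crossing pair on a common bounded face separates $f$.

Let $M_p$ be the sum of $m(p,v)$ over the nodes $v$ for which $\{p,v\}$ crosses $f$. These nodes are consecutive in the list of $p$. Hence $S(p,\theta)$ separates $f$ for a set of values $\theta$ of measure at least $\min\{y(p),M_p\}$.

Put $Z:=\{p:M_p\ge y(p)\}$. For each chord crossing $f$ whose non-owner end is outside $Z$, add a lighter end of the chord, and call the enlarged set $Z'$. Then $Z'$ meets every edge crossing $f$. For each face $Q$, obtain $A_Q$ and $A'_Q$ from $Q\cap X$ and $Q\cap X'$ by removing those base nodes of $Q$ which lie in $Z'$. Together they omit at most four nodes of $Q$.

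The sets $S(p,\theta)$ with $p\in Z$ contribute $y(Z)$ to the second sum in (5). For $p\notin Z$ every term of $M_p$ is counted in full, and the chord terms among these total at least $y(Z'-Z)$. A pair with one node in $A_Q$ and one in $A'_Q$ cannot be the base of $Q$. So it either consists of two free nodes, or supplies a face term of some $M_p$ with $p\notin Z$. By Lemma 5.2, the second sum in (5) is therefore at least

$$y(Z')+\sum_Q\min\{y(A_Q),y(A'_Q)\}\ge y(U),$$

where $U$ is the union of $Z'$ and, for each $Q$, a lighter one of $A_Q,A'_Q$.

For every face $Q$, the set $U$ contains $Q\cap X$ or $Q\cap X'$. Consider the faces traversed by the straight segment joining the ends of $f$. In each of them both sets are non-empty paths. Consecutive faces share a chord crossing $f$, and each of their paths contains an end of that chord. In the first and in the last face, both paths contain a neighbour of the corresponding end of $f$. Hence the ends of $f$ are joined by a path with all internal nodes in $U$, and $y(U)\ge s(f,y)$. This proves (5). •

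## 6 Conclusion

For through-capacities, the double-cut criterion is exact on rings [7], and it loses at most a constant factor when non-crossing chords are added. Once the chords may be subdivided, its loss has the same order as in arbitrary graphs. Formula (2) shows how much any other finite list of weights can help. In particular, a constant gap on series-parallel graphs needs $\Omega(\log n)$ distinct weights, whose largest and smallest positive values differ by a factor $n^{\Omega(1)}$. The powers of two up to $n$ give a constant gap on all graphs.

Two questions remain open. We have not tried to optimize the constant 23, and its best value is unknown. We also do not know whether Theorem 5.1 extends, with some constant, to all planar graphs with the terminals on one face, as the theorem of [9] does when end-nodes are charged.
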